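# Correlated Noise Raises the Strong Order of the Stochastic Adams Solver for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic samplers for diffusion models solve an SDE, and their cost is the number of network function evaluations (NFEs). The *SA-Solver* of Xue et al. uses one NFE per step and has strong error $O(\tau h+h^q)$, where $h$ is the step size, $\tau$ the noise scale and $q$ the order of the Adams formulas. We show that the first-order term can be removed by changing only the injected noise. An explicit Gaussian noise, correlated over a few steps, gives the generated sample an error $O(\tau^2h^{3/2}+h^q)$. The term $\tau^2h^{3/2}$ is optimal for Gaussian noise, in both $\tau$ and $h$. A non-Gaussian noise gives $O(\tau^2h^{q-\varepsilon}+h^q)$ for any $\varepsilon>0$. Every strong order is therefore attainable with one NFE per step and no derivatives. Neither noise depends on the network.

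## 1 Introduction

A diffusion model generates data by integrating a differential equation whose drift contains a neural network. For the diffusion ODE, Adams methods reuse stored network outputs and reach any order with one NFE per step. Xue et al. [1] adapted them to a family of diffusion SDEs with noise scale $\tau(t)$. Their main results, Theorems 5.1 and 5.2 of [1], bound the strong error by
$$O\big(\sup_t\tau(t)\,h+h^q\big),$$
with $q=s$ for the $s$-step predictor and $q=\hat s+1$ for the $\hat s$-step corrector. At fixed $\tau>0$ this is first order, however many outputs are stored. The known ways to exceed first order use several evaluations per step, or derivatives of the drift.

The solver of [1] adds the noise of each time interval to the step that covers that interval. We treat this allocation as a design choice, and keep the update formulas, coefficients and NFE count of [1]. For $q\ge2$ and constant $\tau$, the error of the generated sample is as follows.

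| Injected noise | Strong error | Source |
|---|---|---|
| Independent increments | $O(\tau h+h^q)$ | [1] |
| Correlated Gaussian | $O(\tau^2h^{3/2}+h^q)$ | Theorem 5.1 |
| Correlated non-Gaussian | $O(\tau^2h^{q-\varepsilon}+h^q)$ | Theorem 5.2 |

Theorem 5.1 also covers $\tau$ of bounded variation, including the piecewise constant choices of [1], and gives order $3/2$ at every grid point. Proposition 5.3 shows that the $\tau$-dependent terms in the first two rows are sharp for their classes of noise.

## 2 Related Works

**Solving diffusion SDEs.** Jiao et al. [2] prove that SDE-DPM-Solver++2, a two-step stochastic sampler, has strong order exactly one in the worst case. Pfarr, Timofte and Werner [3] obtain order $3/2$ for diffusion models with Rößler's Runge–Kutta schemes [4]. These schemes, and those of [5, 6], use at least two evaluations per step. High-accuracy samplers based on rejection [7] approximate the law of the sample, which is a different goal from strong approximation.

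**Small noise and high order.** Milstein and Tretyakov [8] construct one-step methods whose errors are expanded jointly in step size and noise scale. Buckwar and Winkler [9] develop the multistep theory used in [1], and improve their schemes in [10] by adding Itô–Taylor terms. Itô–Taylor schemes reach every strong order [11], using high derivatives of the drift. We know of no published derivative-free scheme that exceeds strong order one for general additive-noise SDEs with one evaluation per step.

**Modifying the driving noise.** We build on three existing ideas. Leimkuhler and Matthews [12] correlate consecutive increments to improve the invariant measure of Euler's method. Foster, dos Reis and Strange [5] reach order $3/2$ with paths that match the time integral of Brownian motion exactly and that of its square in expectation. Proposition 4.1(ii)–(iii) are multistep versions of their conditions. Finally, replacing a path by one with the same truncated signature is standard in rough path theory [13, Section 7]. Our replacement must also be smooth and leave time unchanged, for which we adapt the accessibility argument of Sussmann and Jurdjevic [14].

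## 3 Preliminary

Let $t\in[0,1]$ increase during sampling, and let $t_i=ih$ with $h=1/N$. The noise level $\sigma_t>0$ and the log-SNR $\lambda_t=\log(\alpha_t/\sigma_t)$ are smooth on $[0,1]$, with $\lambda'>0$. Since $\lambda$ is otherwise arbitrary, this covers smoothly graded step schedules such as those used in [1]. The variance controlled SDE in $\mathbb R^d$ is
$$dx_t=\Big[(\log\alpha_t)'x_t-(1+\tau^2(t))\lambda_t'\big(x_t-\alpha_tx_\theta(x_t,t)\big)\Big]dt+\tau(t)\sigma_t\sqrt{2\lambda_t'}\,dW_t .$$
Here $x_\theta$ is the data prediction model, and $x_0$ is a nondegenerate Gaussian independent of $W$.

**Assumption 3.1.** The model $x_\theta$ is smooth, $\nabla_xx_\theta$ is bounded, and every derivative grows at most polynomially in $x$, uniformly in $t$. The function $\tau$ satisfies $\bar\tau:=\sup|\tau|+\mathrm{TV}(\tau)\le\tau_{\max}$, where $\mathrm{TV}$ is total variation.

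The exact model of any compactly supported data distribution satisfies the first part. We ask for more regularity than [1] lists, although the proof in [1] also differentiates the drift repeatedly.

Set $E(t)=\exp\int_0^t\tau^2\lambda'$ and $Z(t)=E(t)x_t/\sigma_t$. Then
$$Z(t)=Z(0)+\int_0^ta(u)F(u,Z(u))\,du+M(t),\qquad M(t)=\int_0^tg\,dW,\tag{1}$$
where
$$a=(1+\tau^2)\lambda'e^\lambda E,\qquad g=\tau E\sqrt{2\lambda'},\qquad F(t,z)=x_\theta(\sigma_tz/E(t),t).$$
Errors in $x$ and $Z$ are comparable. We write $Z[w]$ for the solution of (1) with a continuous path $w$ in place of $M$.

In these variables, Algorithm 1 of [1] is
$$\begin{aligned}Z^{\rm p}_{i+1}&=Z_i+\sum_jb_{ij}[a]\,F(t_j,Z^{\rm p}_j)+\xi_i,\\ Z_{i+1}&=Z_i+\sum_jc_{ij}[a]\,F(t_j,Z^{\rm p}_j)+\xi_i,\end{aligned}\tag{2}$$
with $\xi_i=\Delta M_i:=M(t_{i+1})-M(t_i)$. Here $b_{ij}[a]=\int_{t_i}^{t_{i+1}}a(t)\,l_{ij}(\lambda_t)\,dt$, where $l_{ij}$ is the Lagrange basis for the nodes $\lambda_{t_j}$, $i-s<j\le i$. The coefficients $c_{ij}[a]$ use the nodes $i-\hat s<j\le i+1$.

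Put $\nu=\max(s,\hat s)$ and $q=\min(s,\hat s)+1$. The predictor alone is the case $c=b$, with $\nu=q=s$. We assume $q\ge2$. In both cases $c$ uses at least $q$ nodes and $b$ uses at least $q-1$.

We run (2) for $i\ge\nu$ and inject no noise earlier. As in [1], warm-up error is set aside: we assume
$$Z_j=Z_j^{\rm p}=Z[0](t_j)+O(h^q),\qquad j\le\nu.\tag{3}$$
If $\tau$ is constant near $0$, a Runge–Kutta method supplies these values with $O(1)$ NFEs. A further starting error $\delta$ adds $O(\delta)$ to our bounds, by Lemma B.1.

Throughout, $N$ is large, and $X=O(\delta)$ means $\|X\|_{L^p}\le C_p\delta$ for every finite $p$. Constants may depend on $d$, $s$, $\hat s$, the schedule, the model, the law of $x_0$ and $\tau_{\max}$. They do not depend on $h$, $\tau$ or time indices.

## 4 Correlated Noise for Variance Controlled Diffusion SDEs

### 4.1 Gaussian noise

We spread the noise of each interval $I_k=[t_k,t_{k+1}]$ over nearby steps. Spreading lowers the variance of the states passed to the network, and an independent oscillating term restores it.

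Let $m=\lfloor q/2\rfloor$. Call a step $i$ *admissible* if $\nu\le i<N-q\nu$. For $0\le k<N$, let $k^*$ be the integer nearest to $k$ such that $k^*-m,\dots,k^*+m+1$ are admissible. Call $k$ *interior* if $k^*=k$. All but $O(1)$ indices are interior.

Let $\ell_{ki}$ be the Lagrange basis in $t$ for the nodes $t_i$ with $|i-k^*|\le m$, and set $\ell_{ki}=0$ for other $i$. Write $\bar\psi(t)=h^{-1}\int_{t-h}^t\psi$. On $I_k$ define
$$K_{kj}=\sum_{i<j}\bar\ell_{ki},\qquad\gamma_k=\sum_jK_{kj}(1-K_{kj}),\qquad\beta_k(t)=t_k+\tfrac h2-t .$$
The noise is
$$\xi_i=\sum_k\xi_{ki},\qquad\xi_{ki}=\int_{I_k}\bar\ell_{ki}\,dM+(-1)^i\binom{2m+1}{i-k+m}\eta_k .\tag{4}$$
The $\eta_k$ are independent of each other and of $(x_0,W)$. For interior $k$,
$$\eta_k\sim\mathcal N\Big(0,\ \binom{4m}{2m}^{-1}\int_{I_k}\gamma_kg^2\,dt\cdot\mathrm{Id}\Big),$$
and otherwise $\eta_k=0$. Each interval thus needs $2m+2$ Gaussian vectors, whose covariances are scalar integrals. Define the offsets
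$$\zeta_{kj}=\sum_{i<j}\xi_{ki}-\mathbf 1_{j>k}\Delta M_k,\qquad\zeta_j=\sum_k\zeta_{kj}=\sum_{i<j}\xi_i-M(t_j).$$

**Proposition 4.1.** *For interior $k$ we have $\gamma_k\ge0$, so (4) is well defined. There is $r=r(q,\nu)$ such that $\zeta_{kj}=0$ unless $|j-k|\le r$ and $0<j<N$. Moreover:*

*(i) $\sum_i\psi(t_i)\xi_{ki}=\int_{I_k}\bar\psi\,dM$ for polynomials $\psi$ of degree at most $2m$.*

*(ii) $h\sum_j\zeta_{kj}=\int_{I_k}\beta_k\,dM$.*

*(iii) For interior $k$, in each coordinate,*
$$h\sum_j\big(\operatorname{Var}\zeta_{kj}+2\cdot\mathbf 1_{j>k}\operatorname{Cov}(\zeta_{kj},\Delta M_k)\big)=\int_{I_k}\beta_kg^2\,dt .$$

Appendix A.1 gives the proof.

### 4.2 Non-Gaussian noise

The second construction replaces $M$ by a smooth path. Its accuracy is an arbitrary power of a scale $H$, while each derivative costs only one factor $H^{-1}$.

**Proposition 4.2.** *Let $\tau$ be constant and $Q\in\mathbb N$. For all small $H$ with $1/H\in\mathbb N$, there is a smooth random path $\widetilde M$, vanishing near $0$, such that*
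$$\sup|\widetilde M|\le\sup|M|+C,\qquad\sup|\widetilde M^{(l)}|\le C_l\,\tau H^{-l}\quad(l\ge1),$$
$$Z[\widetilde M](1)-Z(1)=O(H^Q).$$
*The path is a measurable function of $M$ and does not depend on $x_\theta$ or $x_0$. The constants may depend on $Q$.*

Appendix A.2 gives the construction.

## 5 *SA-Solver* with Correlated Noise

The sampler draws $(\xi_i)$ in advance, takes starting values as in (3), runs (2), and returns $\sigma_1Z_N/E(1)$. Each theorem covers both the predictor and the predictor-corrector method.

### 5.1 Gaussian noise

**Theorem 5.1 (Strong convergence with Gaussian noise).** *Under Assumption 3.1, the scheme (2)–(3) with noise (4) satisfies, for every finite $p$,*
$$\|Z_N-Z(1)\|_{L^p}\le C\big(\bar\tau^2h^{3/2}+h^q\big),$$
$$\max_{0\le n\le N}\|Z_n-\zeta_n-Z(t_n)\|_{L^p}\le C\big(\bar\tau h^{3/2}+h^q\big).$$

The sampler knows the offsets $\zeta_n$, so it recovers all intermediate states to order $3/2$ without further NFEs. The proof is in Appendix B.3.

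### 5.2 Non-Gaussian noise

**Theorem 5.2 (Strong convergence of every order).** *Let Assumption 3.1 hold with constant $\tau\ge0$, and let $0<\varepsilon\le1$. Take $\widetilde M$ from Proposition 4.2 with $Q=\lceil2q^2/\varepsilon\rceil$ and $1/H=\lceil h^{-\varepsilon/(2q)}\rceil$. With $\xi_i=\widetilde M(t_{i+1})-\widetilde M(t_i)$, the scheme (2)–(3) satisfies, for every finite $p$,*
$$\|Z_N-Z(1)\|_{L^p}\le C_\varepsilon\big(\tau^2h^{q-\varepsilon}+h^q\big).$$

The proof is in Appendix B.4.

### 5.3 Sharpness

Both changes of noise are necessary. Part (a) below is a form of the Clark–Cameron barrier [15]; see also [2].

**Proposition 5.3.** *Let Assumption 3.1 hold with constant $\tau\in(0,\tau_{\max}]$, and suppose $x_\theta(\cdot,1)$ is not affine. There is $c>0$, independent of $\tau$ and $h$, such that every measurable function $\widehat Z$ of $(x_0,\xi_0,\dots,\xi_{N-1})$ satisfies the following.*

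*(a) If $\xi_i=\Delta M_i$, then $\|\widehat Z-Z(1)\|_{L^2}\ge c\,\tau h$.*

*(b) If $(\xi,W)$ is jointly Gaussian and independent of $x_0$, then $\|\widehat Z-Z(1)\|_{L^2}\ge c\,\tau^2h^{3/2}$.*

The proof is in Appendix C.

### 5.4 Connection with other samplers

**Relationship with ODE solvers.** At $\tau=0$ both noises vanish, and (2) is the deterministic Adams solver of order $q$. By Theorem 5.1 this accuracy persists for $\tau\lesssim h^{q/2-3/4}$. With independent increments it requires $\tau\lesssim h^{q-1}$.

**Relationship with stochastic Runge–Kutta methods.** At fixed $\tau$, Theorem 5.1 matches the order in [3–6] with one evaluation per step. It also has the optimal factor $\tau^2$ and any deterministic order. Theorem 5.2 exceeds order $3/2$ already for $q=2$.

**Relationship with Itô–Taylor schemes.** Like these schemes, Theorem 5.2 uses nonlinear functionals of $W$. Making them derivative-free by finite differences takes a number of evaluations per step that grows with $d$ and the order. Here that number is one.

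## 6 Conclusions

The strong order of the stochastic Adams solver depends on the noise it is given. With the formulas of [1] unchanged, Gaussian noise attains the optimal term $\tau^2h^{3/2}$, and non-Gaussian noise comes arbitrarily close to the deterministic order.

These results are asymptotic and, as in [1], their constants depend on the dimension. We make no claim about sample quality at small NFE budgets. The noise (4) is cheap to generate, whereas the construction behind Theorem 5.2 is impractical in high dimension. We do not know whether its loss $h^{-\varepsilon}$ can be removed.

## Appendix A Derivations of the Correlated Noise

### A.1 Proof of Proposition 4.1

**Positivity.** Let $\ell_j$ be the Lagrange basis on $\{-m,\dots,m\}$, and put $P(\omega)=\sum_j\ell_j(x)e^{\mathrm ij\omega}$. Strang [16] showed that $|P|\le1$ for $|x|\le1$. We include a proof.

By symmetry and continuity, assume $0<x<1$. Since $P=e^{\mathrm ix\omega}+O(\omega^{2m+1})$, the trigonometric polynomial $P'-\mathrm ixP$ of degree $m$ vanishes to order $2m$ at $0$. It therefore equals $-\mathrm icw$, where $w=(1-\cos\omega)^m$. Its constant coefficient is $-\mathrm ix\ell_0(x)$, so $c>0$.

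Then $v=\operatorname{Im}P$ satisfies $-v''-x^2v=cw'\ge0$ on $[0,\pi]$, with $v(0)=v(\pi)=0$. The Green function of this problem is positive because $x<1$, so $v\ge0$. Hence $(|P|^2)'=-2cwv\le0$ on $[0,\pi]$. Since $|P|$ is even and $P(0)=1$, the claim follows.

For interior $k$ and $t\in I_k$, averaging over $[t-h,t]$ shows that $\kappa(\omega)=\sum_j\bar\ell_{kj}(t)e^{\mathrm ij\omega}$ has modulus at most one. By $\sum_j\bar\ell_{kj}=1$ and Fejér's integral,
$$\gamma_k=\frac12\sum_{i,j}|i-j|\,\bar\ell_{ki}\bar\ell_{kj}=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{1-|\kappa(\omega)|^2}{1-\cos\omega}\,d\omega\ge0 .$$

**The identities.** Interpolation reproduces polynomials of degree at most $2m$, and the coefficients of $\eta_k$ annihilate them. This proves (i). Taking $\psi=1$ gives the support property.

Exactness on linear functions gives $\sum_ii\,\bar\ell_{ki}(t)=t/h-\frac12$, and so
$$h\sum_j(K_{kj}-\mathbf 1_{j>k})=\beta_k .$$
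The coefficient of $\eta_k$ in $\zeta_{kj}$ is $(-1)^{j-1}\binom{2m}{j-1-k+m}$. These coefficients sum to zero, which gives (ii). Their squares sum to $\binom{4m}{2m}$, so the left side of (iii) equals
$$h\int_{I_k}\Big(\sum_j(K_{kj}^2-\mathbf 1_{j>k})+\gamma_k\Big)g^2\,dt=\int_{I_k}\beta_kg^2\,dt.\qquad\square$$

### A.2 Proof of Proposition 4.2

Assume $\tau>0$. Write $M(t)=\tau_*B(\vartheta(t))$, where $\tau_*^2=\int_0^1g^2\le C\tau^2$, $\vartheta(t)=\tau_*^{-2}\int_0^tg^2$, and $B$ is a standard Brownian motion. The derivatives of $\vartheta$ and $\vartheta^{-1}$ are bounded uniformly in $\tau$. In the new clock, (1) reads $dZ=\mathsf b(u,Z)\,du+\tau_*dB$, where $\mathsf b$ has the regularity of Assumption 3.1 uniformly in $\tau$. We construct $\widetilde B$ and set $\widetilde M=\tau_*\widetilde B\circ\vartheta$.

**Step 1: signatures.** Let $D=3Q+2$. Consider the real unital algebra generated by $e_0,\dots,e_d$, in which $e_1,\dots,e_d$ commute and words longer than $D$ vanish. For continuous $w:[0,T]\to\mathbb R^d$ with $w(0)=0$, write $w\cdot e=\sum_{i\ge1}w_ie_i$ and define
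$$S_u=P_ue^{w(u)\cdot e},\qquad P'=Pe^{w\cdot e}e_0e^{-w\cdot e},\quad P_0=1,\qquad S(w)=S_T .$$
By nilpotency, $S(w)^{\pm1}$ are bounded and Lipschitz in the supremum norm, with constants polynomial in $T+\sup|w|$. For piecewise smooth $w$ we have $S'=S(e_0+w'\cdot e)$. By continuity, $S$ is therefore multiplicative under concatenation of continuous paths. Rescaling time or space acts on $S$ by an algebra automorphism.

Suppose $T+\sup|w|\le\rho\le1$, and start the equation driven by $w$ from $(u_0,z)$. We claim that
$$\text{its endpoint is a function of }(u_0,z,S(w)),\text{ up to an error }C\rho^{D+1}(1+|z|)^C.\tag{5}$$
Let $e_0$ act as $V_0=\partial_u+\mathsf b\cdot\nabla$, and let $e_i$ act as the commuting fields $V_i=\tau_*\partial_i$. The curve $y_u=(u_0+u,\,Z(u_0+u)-\tau_*w(u))$ follows the field $V_0$ translated by $\tau_*w(u)$. The Taylor expansion of this field in $w$ is $\sum_k\operatorname{ad}(w\cdot V)^kV_0/k!$.

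Let $\pi$ be the spatial coordinate. Iterating the fundamental theorem of calculus $D+1$ times gives $\pi(y_T)=(P_T\pi)(y_0)$ up to the stated error, since each integration and each factor $w$ contributes a factor $\rho$. Adding $\tau_*w(T)$ gives $(S(w)\pi)(y_0)$, which proves (5).

**Step 2: signatures attained by smooth paths.** Let $\mathfrak h$ be the ideal generated by $e_1,\dots,e_d$ in the Lie algebra generated by all the $e_i$. The closed group $\mathcal H=\exp\mathfrak h$ is normalized by $e^{ue_0}$. A path of duration $T$ has signature in $\mathcal He^{Te_0}$. This holds for piecewise linear paths by the Baker–Campbell–Hausdorff formula, and then for all paths by continuity.

Consider the span of $Se_iS^{-1}$, over $i\ge1$ and all signatures $S$ of piecewise linear paths of any duration. It is invariant under conjugation by $e^{u(e_0+c\cdot e)}$ for $u\ge0$ and $c\in\mathbb R^d$. It is therefore invariant under every $\operatorname{ad}e_i$, and equals $\mathfrak h$.

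Conjugation by a signature maps $\mathfrak h$ onto itself. So if the vectors $S_ue_iS_u^{-1}$ along a given path do not span $\mathfrak h$, some continuation of the path enlarges their span. Finitely many continuations and a time rescaling give a path $w_*$ on $[0,1]$ along which they span $\mathfrak h$.

For smooth $v$ with $v(0)=0$,
$$\partial_\theta S(w_*+\theta v)\big|_{\theta=0}\,S(w_*)^{-1}=\int_0^1S_u\,(v'\cdot e)\,S_u^{-1}\,du .$$
Choose $v_1,\dots,v_{\dim\mathfrak h}$ with $v_l'\in C_c^\infty(0,1)$ so that these integrals form a basis of $\mathfrak h$. They remain a basis after a uniformly small change of $w_*$, so we may assume $w_*'\in C_c^\infty(0,1)$.

The inverse function theorem now gives $\rho_0>0$ with the following property. Each element of $\mathcal He^{e_0}$ within $2\rho_0$ of $S(w_*)$ equals $S(w_*+\sum\theta_lv_l)$, where $|\theta|\le1$ and $\theta$ depends continuously on the element. Call a path $w$ on $[0,1]$ *good* if $|S(w)-S(w_*)|<\rho_0$. Wiener measure has full support, so a Brownian path is good with some probability $p_0>0$.

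**Step 3: construction.** Divide $[0,1]$ into blocks of length $H$, and put $n=\lceil\log^2H\rceil$. Brownian scaling turns each block into $n$ independent Brownian pieces of unit duration. Say that the construction *succeeds* if every block has a good piece and every piece has $\frac13$-Hölder seminorm at most $n$. Failure has probability at most
$$H^{-1}\big((1-p_0)^n+Cne^{-cn^2}\big),$$
which is smaller than any power of $H$. On failure put $\widetilde B=0$.

On success, treat each block as follows. Let $\delta=n^{-A}$. Compress each piece except the first good one to $[2\delta,1-2\delta]$, extend it by constants, and mollify at scale $\delta$. This moves the piece by at most $Cn\delta^{1/3}$. The new piece is constant near its ends, and its $l$-th derivative is at most $C_ln\delta^{-l}$.

Write the block signature as $S_-S_{\rm g}S_+$, where $S_{\rm g}$ belongs to the first good piece. Smoothing changes $S_\pm$ to $\widetilde S_\pm$. The element
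$$\widetilde S_{\rm g}=\widetilde S_-^{-1}S_-\,S_{\rm g}\,S_+\widetilde S_+^{-1}$$
lies in $\mathcal He^{e_0}$. It is within $n^C\delta^{1/3}$ of $S_{\rm g}$, with $C$ independent of $A$. Fix $A>3C$. For small $H$, Step 2 replaces the good piece by a smooth piece with signature $\widetilde S_{\rm g}$. The whole block is now smooth and has its original signature, hence its original increment. Scaling back and concatenating defines $\widetilde B$.

**Step 4: estimates.** We have $|\widetilde B^{(l)}|\le n^{C_l}H^{1/2-l}\le C_l'H^{-l}$. On success, the oscillations of $B$ and $\widetilde B$ on a block are at most $Cn^2H^{1/2}$. Thus $\sup|\widetilde B|\le\sup|B|+1$ always, and both solutions are bounded by $C(1+|x_0|+\sup|B|)$.

On success, (5) applies on every block with $\rho=H^{1/3}$. The flow over a block is $e^{CH}$-Lipschitz, so the endpoint error is $O(H^{(D+1)/3-1})=O(H^Q)$. The failure event contributes $O(H^Q)$ by Cauchy–Schwarz. $\square$

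## Appendix B Derivations and Proofs for the Solver

### B.1 Outline of the Proof

For $\bar\tau=0$, both theorems follow from Lemma B.1 and the interpolation error. Assume $\bar\tau>0$, and let a hat on $M,g,\xi,\zeta$ denote division by $\bar\tau$. Put $a_0=\lambda'e^\lambda$ and $f(t,z)=x_\theta(\sigma_tz,t)$. Define the ODE solution and its linear fluctuation by
$$z'=a_0f(t,z),\quad z(0)=Z(0),\qquad dL=a_0JL\,dt+d\hat M,\quad L(0)=0,$$
where $J(t)=\nabla f(t,z(t))$. Let $(y_i,y_i^{\rm p})$ solve the *linear scheme*. This is (2) with $a_0$, $y\mapsto J(t)y$ and $\hat\xi$ in place of $a$, $F$ and $\xi$, and with zero starting values.

We write $Z=z+\bar\tau L+\bar\tau^2R$ and show that the solver approximates these three parts to orders $q$, $q$ and $3/2$. Lemma B.3 treats $L$, Lemma B.2 treats $R$, and Lemma B.1 combines the estimates.

### B.2 Lemmas for the Proof

**Lemma B.1 (Stability).** *Suppose $(V_i,V_i^{\rm p})$ satisfies the two lines of (2) with additive defects $d_i^{\rm p}$ and $d_i$. Suppose also that $d_i^{\rm p}$, all partial sums $\sum_{i=\nu}^{n-1}d_i$, and the differences of the starting values are $O(\delta)$. Then $V_n-Z_n$ and $V_n^{\rm p}-Z_n^{\rm p}$ are $O(\delta)$. The same holds for the linear scheme.*

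*Proof.* Put $u_j=\|V_j^{\rm p}-Z_j^{\rm p}\|_{L^p}$. The coefficients are $O(h)$ and $F$ is Lipschitz. Summing the second line of (2) gives $\|V_n-Z_n\|_{L^p}\le C\delta+Ch\sum_{j\le n}u_j$. The first line then gives a bound of the same form for $u_{n+1}$. Apply Gronwall's inequality. $\square$

Put $\omega_k=h+\mathrm{TV}(\tau;I_k)/\bar\tau$, so that $\sum_k\omega_k\le2$. We use three definitions.

- A *weight* is a deterministic function of size $O(1)$ whose oscillation on $I_k$ is $O(\omega_k)$.
- A function is *tame* if it and its first three derivatives are bounded by a fixed polynomial.
- An adapted process $U$ is *regular* if $dU=\mu\,dt+\Sigma\,d\hat M$ for a fixed matrix $\Sigma$, where $U(0),\mu(t)=O(1)$ and $\mu(t)-\mu(t_k)=O(h^{1/2}+\omega_k)$ on $I_k$.

The filtration $\mathcal F_t$ is generated by $x_0$, $W|_{[0,t]}$ and the $\eta_k$ with $t_{k+1}\le t$.

**Lemma B.2 (Quadrature at shifted points).** *Let $w$ be a weight, $G$ tame, $U$ regular, and $U_j=U(t_j)+\Sigma\hat\zeta_j+O(h^{3/2})$. Put*
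$$\mathcal E_i[w,G]=\int_{I_i}wG(U)\,dt-\sum_jc_{ij}[w]G(U_j).$$
*Then $\sum_{i=\nu}^{n-1}\mathcal E_i[w,G]=O(h^{3/2})$ for all $n\le N$. Each single term is $O(h^{3/2})$, also with $b$ in place of $c$.*

*Proof.* We may drop the $O(h^{3/2})$ term in $U_j$. Put $\phi(t)=G(U(t))$ and $\phi_j=G(U_j)$. Within $O(1)$ steps of $t_i$, both equal $\phi(t_i)+O(h^{1/2})$. The rules $b$ and $c$ are exact on constants, which proves the last claim.

*Reduction to the trapezoidal rule.* The same observation gives
$$\mathcal E_i[w,G]=w(t_i)\mathcal E_i[1,G]+O(h^{3/2}\omega_i).$$
By Abel summation we may take $w=1$. Next, $c_{i,i-l}[1]=h\bar c_l+O(h^2)$, where the $\bar c_l$ are the classical Adams coefficients. Using $h\bar c_l$ instead costs $O(h^{5/2})$ per step.

The classical rule is exact on linear functions. Hence $\sum_l\bar c_l\phi_{i-l}-\frac12(\phi_i+\phi_{i+1})$ is a fixed combination of second differences, and its sum over $i$ telescopes to $O(h^{1/2})$. Integration by parts gives
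$$\int_{I_k}\phi\,dt-\tfrac h2\big(\phi(t_k)+\phi(t_{k+1})\big)=\int_{I_k}\beta_k\,d\phi .$$
Up to $O(1)$ boundary terms of size $O(h^{3/2})$, it remains to prove
$$\sum_{k<n}\int_{I_k}\beta_k\,d\phi-h\sum_{j\le n}\big(\phi_j-\phi(t_j)\big)=O(h^{3/2}).\tag{6}$$

Put $k^-=\max(k-2r,0)$. Call a sequence indexed by $k$ *negligible* if its terms have two parts. The first is $O(h^{5/2}+h^2\omega_k)$. The second is $O(h^2)$, is $\mathcal F_{t_{k+2r+1}}$-measurable, and has mean zero given $\mathcal F_{t_{k^-}}$. Partial sums of a negligible sequence are $O(h^{3/2})$, by Burkholder's inequality on each residue class modulo $4r+1$.

Write $G_k'v=\nabla G(U(t_k))\Sigma v$ and $G_k''[v,v']=\nabla^2G(U(t_k))[\Sigma v,\Sigma v']$.

*The first sum in (6).* Apply Itô's formula to $\phi$. Since $\int_{I_k}\beta_k=0$, the term $\nabla G\,\mu$ contributes $O(h^{5/2}+h^2\omega_k)$. Freeze the derivatives of $G$ at $t_{k^-}$ in the other two terms. Up to a negligible sequence, the $k$-th summand is
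$$G'_{k^-}\int_{I_k}\beta_k\,d\hat M+\frac12\operatorname{tr}G''_{k^-}\int_{I_k}\beta_k\hat g^2\,dt.\tag{7}$$

*The second sum in (6).* Taylor's formula gives
$$\phi_j-\phi(t_j)=\sum_k\Big(G_j'\hat\zeta_{kj}+\tfrac12G_j''[\hat\zeta_j,\hat\zeta_{kj}]\Big)+O(h^{3/2}).$$
Group the terms by $k$. Changing the range from $j\le n$ to $k<n$ affects $O(1)$ pairs and costs $O(h^{3/2})$ in (6). Expanding around $t_{k^-}$, the $k$-th group is
$$G'_{k^-}\,h\sum_j\hat\zeta_{kj}+h\sum_jG''_{k^-}\big[\hat M(t_j)-\hat M(t_{k^-})+\tfrac12\hat\zeta_j,\ \hat\zeta_{kj}\big]+O(h^{5/2}).$$
Its first term equals that of (7), by Proposition 4.1(ii).

Its second term is $O(h^2)$. The Gaussian vectors in it come from the intervals $k^-,\dots,k+2r$, so they are independent of $\mathcal F_{t_{k^-}}$. Different intervals and different coordinates are independent. By Proposition 4.1(iii), the conditional mean of this term equals the second term of (7) when $k$ is interior. The remaining $O(1)$ indices contribute $O(h^2)$. This proves (6). $\square$

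**Lemma B.3 (The linear fluctuation has full order).** $y_N-L(1)=O(h^q)$.

*Proof.* Condition on $x_0$. The matrix $J$ is uniformly bounded, and its derivatives are bounded by polynomials in $|x_0|$. The implied constants below are also such polynomials. Extend $J$ and $\lambda$ smoothly to $[-1,3]$, keeping these bounds and $\lambda'>0$. Let $\Lambda'=-a_0\Lambda J$ and $\Lambda(1)=\mathrm{Id}$, so that $L(1)=\int_0^1\Lambda\,d\hat M$. Abbreviate $b_{nj}=b_{nj}[a_0]$ and $c_{nj}=c_{nj}[a_0]$.

*Step 1: the transposed rules.* We claim that, for smooth $\psi$,
$$\sum_n\psi(t_n)c_{nj}=h(a_0\bar\psi)(t_j)+O(h^{q+1}),\qquad\sum_n\psi(t_n)b_{nj}=h(a_0\bar\psi)(t_j)+O(h^q).\tag{8}$$
We have $c_{n,n-l}=hA_l(t_n,h)$, where
$$A_l(t,h)=\int_0^1a_0(t+uh)\prod_{l'\ne l}\frac{\lambda_{t+uh}-\lambda_{t-l'h}}{\lambda_{t-lh}-\lambda_{t-l'h}}\,du$$
is smooth up to $h=0$. The function
$$\mu_k(t,h)=\sum_lA_l(t,h)(lh)^k-\int_0^1a_0(t+uh)(-uh)^k\,du$$
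is $h^{-1}$ times the quadrature error for $v\mapsto(t-v)^k$. It is therefore $O(h^q)$. Being smooth in $(t,h)$, it is $h^q$ times a smooth function, so its $t$-derivatives are $O(h^q)$ too. Taylor expansion in $t$ now gives
$$\sum_lA_l(t+lh,h)\psi(t+lh)-a_0(t)\int_0^1\psi(t-uh)\,du=\sum_{k<q}\frac{\partial_t^k(\mu_k\psi)}{k!}+O(h^q)=O(h^q).$$
This is the first claim. The second follows in the same way with $q-1$ in place of $q$.

*Step 2: transients decay.* Fix an admissible $i$. Let the matrices $Y_n,Y_n^{\rm p}$ solve the linear scheme with noise $\mathbf 1_{n=i}\mathrm{Id}$, continued up to time $2$. They are bounded and vanish for $n\le i$. Put $\Psi_i=Y_N$, so that $y_N=\sum_i\Psi_i\hat\xi_i$. Define
$$\rho_n=|\Lambda(t_{n+1})Y_{n+1}-\Lambda(t_n)Y_n|+|Y_{n+1}^{\rm p}-Y_{n+1}|,\qquad\rho_n^*=\max_{n-\nu\le l\le n}\rho_l .$$
For $n>i$, compare with the exact solution $\varphi(t)=\Lambda(t)^{-1}\Lambda(t_n)Y_n$. On the nodes of step $n$ we have $|Y_j^{\rm p}-\varphi(t_j)|\le C\rho_n^*$. Therefore
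$$Y_{n+1}-\varphi(t_{n+1})=O(h^{q+1}+h\rho_n^*),\qquad Y^{\rm p}_{n+1}-\varphi(t_{n+1})=O(h^q+h\rho_n^*).\tag{9}$$
Thus $\rho_n=O(h^q+h\rho_n^*)$. By induction, $\rho_n=O(h^k)$ for $n>i+(k-1)\nu$ and $1\le k\le q$. Since $N>i+q\nu$, the first error in (9) is $O(h^{q+1})$ for $n\ge N$. Summing gives
$$\Lambda(t_n)Y_n=\Psi_i+O(h^q),\qquad1\le t_n\le2.\tag{10}$$

*Step 3: identifying $\Psi_i$.* Take a smooth $\chi$ equal to $1$ for $t\le5/4$ and to $0$ for $t\ge7/4$. Put $\Theta=\chi\Lambda$ and
$$\psi=\sum_{k<q}\mathsf B_kh^k\Theta^{(k)},\qquad\text{where }\sum_k\mathsf B_ku^k=\frac u{1-e^{-u}} .$$
Then $\bar\psi=\Theta+O(h^q)$ in $C^1$, and $\psi(t)-\psi(t-h)=h\bar\psi'(t)$.

Multiply the equation for $Y_{n+1}-Y_n$ on the left by $\psi(t_n)$, and sum by parts. Using (8) and $\Theta'=\chi'\Lambda-a_0\Theta J$, we obtain
$$-h\sum_j(\chi'\Lambda)(t_j)Y_j=\psi(t_i)+h\sum_j(a_0\Theta J)(t_j)(Y_j^{\rm p}-Y_j)+O(h^q).$$
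The left side is $\Psi_i+O(h^q)$, by (10) and the Euler–Maclaurin formula for $\chi'$. On the right, substitute
$$Y^{\rm p}_{n+1}-Y_{n+1}=\sum_j(b_{nj}-c_{nj})J(t_j)Y_j^{\rm p}$$
and apply (8) to $(a_0\Theta J)(\cdot+h)$. The middle term is then $O(h^q)$. Hence $\Psi_i=\psi(t_i)+O(h^q)$, uniformly over admissible $i$.

*Step 4: conclusion.* Write
$$y_N-L(1)=\sum_k\Big(\sum_i\Psi_i\hat\xi_{ki}-\int_{I_k}\Lambda\,d\hat M\Big).$$
Given $x_0$, the summands are independent centered Gaussians. Apply Proposition 4.1(i) to the Taylor polynomial of $\psi$ at $t_k$ of degree $q-1\le2m$. With Step 3, this shows that each summand is $O(h^{q+1/2})$. The sum is therefore $O(h^q)$. Finally, integrate over $x_0$. $\square$

### B.3 Proof of Theorem 5.1

Write $a=a_0+\bar\tau^2a_1$ and $1/E=1+\bar\tau^2\mathsf e$. The functions $a_0$, $a_1$ and $\mathsf e'$ are weights. For $u=(t,\mathsf e,z,l,\varrho)$, set
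$$G_1(u)=f\big(t,(1+\bar\tau^2\mathsf e)(z+\bar\tau l+\bar\tau^2\varrho)\big),\qquad G_0(u)=\frac{G_1(u)-f(t,z)-\bar\tau\nabla f(t,z)l}{\bar\tau^2}.$$
Taylor's formula in $\bar\tau$, with integral remainder, shows that both are tame uniformly in $\bar\tau\le\tau_{\max}$. With $U=(t,\mathsf e,z,L,R)$, equation (1) becomes
$$R'=a_0G_0(U)+a_1G_1(U),\qquad R(0)=0.\tag{11}$$
The right side is uniformly Lipschitz in $R$, so $R=O(1)$ by Gronwall's inequality. The drift of $U$ is a sum of weights times tame functions of $U$. Hence $U$ is regular, with noise only in the $L$ component.

First insert $V_j=V_j^{\rm p}=L(t_j)+\hat\zeta_j$ into the linear scheme. Its defects are those of Lemma B.2, with $w=a_0$ and $G(u)=\nabla f(t,z)l$. For $j\le\nu$ we have $\hat\zeta_j=-\hat M(t_j)$, so $V_j=\int_0^{t_j}a_0JL\,dt=O(h^{3/2})$. Lemma B.1 gives
$$y_j,\ y_j^{\rm p}=L(t_j)+\hat\zeta_j+O(h^{3/2}).\tag{12}$$

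Now insert into (2) the sequences
$$V_j=z(t_j)+\bar\tau y_j+\bar\tau^2R(t_j),\qquad V_j^{\rm p}=z(t_j)+\bar\tau y_j^{\rm p}+\bar\tau^2R(t_j).$$
Let $U_j$ be $U(t_j)$ with $y_j^{\rm p}$ in place of $L(t_j)$. By (12), Lemma B.2 applies to $U_j$. Also,
$$F(t_j,V_j^{\rm p})=G_1(U_j)=f(t_j,z(t_j))+\bar\tau J(t_j)y_j^{\rm p}+\bar\tau^2G_0(U_j).$$
The terms linear in $\bar\tau$ cancel exactly, because $y$ solves the linear scheme. This leaves
$$d_i=O(h^{q+1})+\bar\tau^2\big(\mathcal E_i[a_0,G_0]+\mathcal E_i[a_1,G_1]\big),$$
where the first term is the quadrature error along $z$. The partial sums of $d_i$ are thus $O(h^q+\bar\tau^2h^{3/2})$. The same computation with $b$ gives this bound for each $d_i^{\rm p}$.

For the starting values, write $Z[0]=z+\bar\tau^2\bar R$, where $\bar R$ solves (11) with $L=0$. On $[0,t_\nu]$ we have $L=O(h^{1/2})$, so $R-\bar R=O(h^{3/2})$. By (3) and Lemma B.1,
$$Z_n-Z(t_n)=\bar\tau\big(y_n-L(t_n)\big)+O\big(h^q+\bar\tau^2h^{3/2}\big).$$
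Lemma B.3 now gives the first assertion, and (12) gives the second. $\square$

### B.4 Proof of Theorem 5.2

Let $\widetilde Z=Z[\widetilde M]$, so that $\widetilde Z'=aF(t,\widetilde Z)+\widetilde M'$ and $\sup|\widetilde Z|=O(1)$. Since $\tau$ is constant, $a$ and $F$ are smooth. Since $\tau\le\tau_{\max}$,
$$(1+\tau H^{-l})(1+\tau H^{-l'})\le C(1+\tau H^{-l-l'}).$$
By induction and the chain rule, the $l$-th derivatives of $\widetilde Z$ and of $F(t,\widetilde Z)$ have suprema $O(1+\tau H^{-l})$. Therefore $V_j=V_j^{\rm p}=\widetilde Z(t_j)$ satisfies (2) with
$$d_i=O\big(h^{q+1}(1+\tau H^{-q})\big),\qquad d_i^{\rm p}=O\big(h^q(1+\tau H^{-q})\big).$$

All derivatives of $\widetilde M$ vanish at $0$, and $H\ge ch^{1/2}$. Hence $|\widetilde M|\le C(h/H)^{2q}\le Ch^q$ on $[0,t_\nu]$, and the starting values differ by $O(h^q)$. Lemma B.1 and Proposition 4.2 give
$$Z_N-Z(1)=O\big(h^q+\tau h^qH^{-q}+H^Q\big)=O\big(h^q+\tau h^{q-\varepsilon/2}\big).$$
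Finally, $2\tau h^{q-\varepsilon/2}\le\tau^2h^{q-\varepsilon}+h^q$. $\square$

## Appendix C Proof of Proposition 5.3

**(b)** Choose $x_*$ and unit vectors $v,v'$ with $v'\cdot\nabla^2x_\theta(x_*,1)[v,v]>0$. Let $\mathcal B$ be a small closed ball around $x_*$ on which this remains true. Put $I=[t_*,1]$ and $\Omega_*=\{x_{t_*}\in\mathcal B\}$, and let $\mathbb E_*$ denote expectation given $\Omega_*$.

We have $\mathbb P(\Omega_*)\ge c$ uniformly in $\tau$. Indeed, $\sup|M|\le C$ with probability at least $1/2$. On that event, $x_0\mapsto x_{t_*}$ is a uniformly bi-Lipschitz bijection that sends $0$ to a bounded point. The preimage of $\mathcal B$ then contains a ball of fixed radius inside a fixed bounded set.

Let $\Phi(t)$ be the Jacobian of the flow of (1) from $t$ to $1$. Given $\Omega_*$, we have $\Phi=\mathrm{Id}+O(|I|)$ and $x_t-x_{t_*}=O(|I|^{1/2})$ on $I$. So there is $c_0>0$ such that, for all short $I$ and uniformly in $\tau$,
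$$\mathbb E_*\big[v'\cdot\Phi(t)a(t)\nabla^2F(t,Z(t))[v,v]\big]\ge c_0,\qquad t\in I.$$

Let $\varphi$ be Lipschitz and vanish outside $(t_*,1)$. Perturb $M$ to $M+\theta\varphi v$ and differentiate at $\theta=0$. The first variation $Y=\partial_\theta Z$ vanishes before $t_*$ and satisfies $|Y-\varphi v|\le C\|\varphi\|_1$. The second variation is $\partial_\theta^2Z(1)=\int_I\Phi a\nabla^2F[Y,Y]\,dt$. Hence
$$\mathbb E_*\big[v'\cdot\partial_\theta^2Z(1)\big]\ge c_0\|\varphi\|_2^2-C\|\varphi\|_1^2\ge\tfrac12c_0\|\varphi\|_2^2\tag{13}$$
once $|I|$ is small. Fix such an $I$.

Put $X(\varphi)=\int(\varphi'/g)\,v\cdot dW$. In the span of the first $(d+1)N$ sine modes on $I$, require $X(\varphi)$ to be uncorrelated with $\xi$. These $dN$ linear conditions leave a space of dimension at least $N$. Choose $\varphi_1,\dots,\varphi_N$ in it so that the $X_l=X(\varphi_l)$ are independent standard normals. Then $\|\varphi_l'\|_2\ge c\tau$, and the frequency bound gives $\|\varphi_l\|_2\ge c\tau h$.

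The $X_l$ are independent of $(x_0,\xi,W|_{[0,t_*]})$. We may assume $\widehat Z\in L^2$. Under $\mathbb E_*$, the variables $(X_l^2-1)/\sqrt2$ are then orthonormal and orthogonal to $\widehat Z$. Gaussian integration by parts and (13) give
$$\mathbb E_*\big[v'\cdot(Z(1)-\widehat Z)\,(X_l^2-1)\big]\ge c\tau^2h^2 .$$
By Bessel's inequality, $\mathbb E_*|Z(1)-\widehat Z|^2\ge cN\tau^4h^4$. This proves (b).

**(a)** Choose instead $v'\cdot\nabla x_\theta(x_*,1)v>0$, and define $\mathcal B$, $I$ and $\Omega_*$ accordingly. Let the $\varphi_l$ be the tent functions on the steps contained in $I$, scaled so that each $X_l$ has variance one. There are at least $cN$ of them, and $\int\varphi_l\ge c\tau h^{3/2}$.

The $X_l$ are independent of each other. They are also independent of the increments of $M$, because $\int\varphi_l'=0$. Since $\partial_\theta Z(1)=\int_I\Phi a\nabla F\,v\,\varphi_l\,dt$, Gaussian integration by parts gives
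$$\mathbb E_*\big[v'\cdot(Z(1)-\widehat Z)X_l\big]\ge c\tau h^{3/2}.$$
Bessel's inequality yields $\mathbb E_*|Z(1)-\widehat Z|^2\ge c\tau^2h^2$. $\square$
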